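# On the limits of permutation-invariant quantum error correction for iid noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koßmann, Zeiss, Fawzi and Berta studied the semi-definite programming hierarchy for approximate quantum error correction over $m$ copies of a channel $\mathcal M$. They found that the symmetries of the noise and of the hierarchy generate a large group that does not qualify for symmetry reduction. We ask what the hierarchy computes if it is reduced by this group anyway, and how much is lost. It converges to the best fidelity of a permutation-invariant code, which is the channel fidelity of a quantum noisy permutation channel.

For a class of channels containing all invertible ones, we determine up to a constant factor the largest logical dimension that codes in the symmetric subspace can protect. It is given by a single-letter integral and attained by repetition codes. The result extends to all permutation-invariant encoders if the input is a qubit or no two outputs are orthogonal. This gives the quantum capacity of these noisy permutation channels, with a strong converse.

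We also prove a dichotomy. If the environment of one channel use distinguishes all pure inputs, the error of permutation-invariant codes stays bounded away from zero as $m\to\infty$. Otherwise they protect a dimension of order at least $m^{1/4}$, and the exponent $1/4$ is optimal.

## 1. Introduction

### 1.1. Motivation

Approximate quantum error correction (AQEC) asks for the encoder and decoder that best preserve entanglement across a noisy channel. The optimal value, called the channel fidelity, can be approached from below by see-saw iterations [3]. From above, it is approached by the extendibility hierarchy of semi-definite programs (SDPs) of Berta *et al.* [2]. For $m$ independent and identically distributed (iid) channel uses, both methods involve matrices of size exponential in $m$, so symmetry reduction is essential.

Koßmann *et al.* [1] combine the group $S_m$, which permutes the channel uses, with the group $S_n$, which permutes the $n$ copies of the encoder in the hierarchy. If $S_m$ acts on all copies at once, the two actions commute and the reduction is lossless. If $S_m$ acts only on the systems that enter the objective function, the two groups generate a much larger group $G\cong A_m\rtimes(S_m\wr S_n)$. This group fails their criterion for joint symmetry reduction [1, Sec. 7.2]. Their analysis leaves open what the program restricted to $G$-invariant variables computes, and how far it is from the channel fidelity.

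A short argument shows that the restricted hierarchy optimizes over permutation-invariant codes. The substantial problem is therefore to find out how well such codes can perform against a given iid noise.

Permutation-invariant codes go back to [4, 5] and have recently become a common tool. They underlie the symmetric see-saw method [6] and improved capacity thresholds [7, 8]. They reach the optimal asymptotic fidelity of antidegradable erasure channels [9], and they connect depolarizing noise with bosonic Gaussian channels [10]. On the converse side, there are lower bounds on the length of exact codes [11, 12]. On qubits, correcting $t$ errors requires a length of order at least $t^2$. Such bounds do not decide the behaviour under random noise, since the surface code has the same scaling and has a threshold. The converse in [13] concerns exponential rates and the weaker requirement that the average channel input be invariant.

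The classical version of our problem is the noisy permutation channel of Makur [14]. For a strictly positive transition matrix, Tang and Polyanskiy [15] showed that it carries $m^{(\mathrm{rank}-1)/2+o(1)}$ messages. To our knowledge, no corresponding result was available for unassisted quantum communication, and no criterion was known for when a single qubit can be protected with vanishing error.

### 1.2. Overview of results

Let $\mathcal M$ be a channel with input dimension $d$. Call it *regular* if two distinct pure inputs never produce both the same output state and the same environment state. Every channel that is injective as a linear map is regular. This includes every finite-time Lindblad evolution and every channel sufficiently close to the identity. Our central quantity is

$$
Z_m(\mathcal M):=\binom{m+d-1}{d-1}\,\max_{u}\int \big\|\mathcal M(|u\rangle\langle v|)\big\|_1^{\,m}\,dv , \tag{1.1}
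$$

where $u,v$ are unit vectors in $\mathbb C^d$ and $dv$ is the uniform probability measure.

- **The hierarchy reduced by the full group.** The $G$-invariant hierarchy converges to the optimal fidelity of permutation-invariant encoders (Proposition 2.2).

- **The optimal logical dimension.** For every channel, a code of dimension $k$ in the symmetric subspace has fidelity at most $Z_m/k$ (Theorem 3.1). For every regular channel and every fixed error, repetition codes reach a dimension of order $Z_m$ (Theorem 3.3). The exponent $\kappa=\lim_m \log Z_m/\log m$ always exists.

- **Error floor or polynomial growth.** If the complementary channel is injective on pure states, permutation-invariant encoders cannot protect even one qubit with vanishing error. For all other regular channels, one qubit can be protected with exponentially small error, and $\kappa\ge 1/4$ (Theorem 4.3). The value $1/4$ occurs (Example 5.4). Among channels from a qubit to a qubit, only unitary and partial dephasing channels avoid the floor (Corollary 5.2).

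- **Capacity of noisy permutation channels.** Suppose that $\mathcal M$ is regular, and that $d=2$ or no two outputs are orthogonal. Then general permutation-invariant encoders gain at most a constant factor over the symmetric subspace. Hence $\kappa$ is the quantum capacity of the noisy permutation channel, and the strong converse holds (Theorem 6.1).

Section 2 introduces the setting. Section 3 proves the matching outer and inner bounds, and Section 4 proves the dichotomy. Section 5 treats examples. Section 6 handles general invariant encoders and states the cases that remain open. An operator lemma is deferred to Appendix A.

## 2. AQEC with permutation-invariant codes

### 2.1. Framework

All spaces are finite-dimensional. The channel $\mathcal M$ maps $A=\mathbb C^d$, with $d\ge2$, to $B$. We fix a Stinespring isometry $W:A\to B\otimes E$, with complementary channel $\mathcal M^c$. For a unit vector $u\in A$, write

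$$
\beta_u:=\mathcal M(|u\rangle\langle u|),\qquad \eta_u:=\mathcal M^c(|u\rangle\langle u|).
$$

The root fidelity is $\sqrt{\mathcal F}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Unless stated otherwise, the positive constants $c,C$ may depend on $\mathcal M$. They never depend on $m$ or $k$.

Let $\Phi=k^{-1/2}\sum_j|jj\rangle$ be maximally entangled between a reference $R$ and the logical system $L$. The channel fidelity of a channel $\mathcal N$ is

$$
F(\mathcal N,k):=\max_{\mathcal E,\mathcal D}\ \langle\Phi|(\mathrm{id}_R\otimes\mathcal D\circ\mathcal N\circ\mathcal E)(|\Phi\rangle\langle\Phi|)|\Phi\rangle ,
$$

where $\mathcal E$ and $\mathcal D$ are channels. We take $\mathcal N=\mathcal M^{\otimes m}$, and let $\mathcal T$ be the channel that permutes the $m$ systems uniformly at random. We consider two classes of encoders, always with arbitrary decoders.

(a) **Invariant encoders** satisfy $\mathcal T\circ\mathcal E=\mathcal E$. Their optimal fidelity is $F^{\rm inv}_m(\mathcal M,k)=F(\mathcal M^{\otimes m}\circ\mathcal T,k)$. We call $\mathcal M^{\otimes m}\circ\mathcal T$ the *noisy permutation channel*.

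(b) **Symmetric encoders** have all outputs supported on the symmetric subspace $\mathrm{Sym}^m(A)$. They include the permutation-invariant codes of [4, 5]. Their optimal fidelity is $F^{\rm sym}_m(\mathcal M,k)\le F^{\rm inv}_m(\mathcal M,k)$.

For $\varepsilon\in(0,1)$, let $k_m^{\rm inv}(\varepsilon)$ and $k_m^{\rm sym}(\varepsilon)$ be the largest $k\ge1$ for which the respective fidelity is at least $1-\varepsilon$.

Our outer bounds hold for a more generous quantity. Let $\hat F_m(\mathcal M,k)$ be the optimal fidelity when the encoded state $(\mathrm{id}\otimes\mathcal E)(|\Phi\rangle\langle\Phi|)$ is replaced by an arbitrary unit vector $\Psi\in R\otimes\mathrm{Sym}^m(A)$. We also set $\widetilde{\mathcal M}:=\mathcal M\circ\operatorname{tr}_{A'}$, where $A'\cong A$. Its complementary channel is $\mathcal M^c\otimes\mathrm{id}_{A'}$.

**Lemma 2.1 (Reduction to symmetric vectors).** *We have*

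$$
F^{\rm sym}_m(\mathcal M,k)\le\hat F_m(\mathcal M,k),\qquad F^{\rm inv}_m(\mathcal M,k)\le\hat F_m(\widetilde{\mathcal M},k).
$$

*Moreover, $\hat F_m(\mathcal M,k)\le \hat F_m(\mathcal M,2)$ for $k\ge2$.*

*Proof.* The first inequality follows by decomposing the encoded state into pure states.

For the second, the encoded state $\omega$ commutes with all permutations, and hence so does $\sqrt\omega$. The canonical purification of $\omega$ therefore lies in $RR'\otimes\mathrm{Sym}^m(AA')$. Trace out $R'$ and again decompose into pure states.

For the third, let $k\ge3$, and let $\rho_{RL}$ be the decoded state of a vector $\Psi$. For $i\in\mathbb Z_k$, let $P_i$ project onto $\mathrm{span}\{|i\rangle,|i+1\rangle\}$, and let $\Phi_i=(|ii\rangle+|i+1,i+1\rangle)/\sqrt2$. The squared norms of the vectors $(P_i\otimes \mathbb 1)\Psi/\sqrt2$ sum to one. For the $i$-th vector, follow the decoder by a channel into the range of $P_i$ that has $P_i$ among its Kraus operators. This gives

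$$
\hat F_m(\mathcal M,2)\ge\tfrac12\sum_i\langle\Phi_i|\rho|\Phi_i\rangle\ge\langle\Phi|\rho|\Phi\rangle .
$$

The last step holds because $\Phi$ is an eigenvector with eigenvalue one of the positive operator $\frac12\sum_i|\Phi_i\rangle\langle\Phi_i|$. ∎

### 2.2. The hierarchy reduced by the full group

In this subsection $B=A$, as in [1], and $P\cong\bar P\cong A^{\otimes m}$. The level-$n$ value $\mathrm{SDP}_n(\mathcal N)$ is the maximum of $d_P^2\operatorname{tr}[C_{\mathrm{id}_L\otimes\mathcal N}\,\rho_{LP\bar L\bar P}]$, where $C_{\mathrm{id}_L\otimes\mathcal N}$ is the normalized Choi matrix. The variable $\rho$ acts on $LP(\bar L\bar P)^{(1\ldots n)}$ and satisfies:

1. $\rho$ is a state;
2. $\rho$ is invariant under permutations of the $n$ copies of $\bar L\bar P$;
3. $\operatorname{tr}_L\rho=\mathbb 1_P/d_P\otimes\rho_{(\bar L\bar P)^{(1\ldots n)}}$;
4. $\operatorname{tr}_{\bar P^{(n)}}\rho_{(\bar L\bar P)^{(1\ldots n)}}=\rho_{(\bar L\bar P)^{(1\ldots n-1)}}\otimes\mathbb 1_{\bar L}/k$.

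These values converge to $F(\mathcal N,k)$ as $n\to\infty$; see [2] and [1, Prop. 2.1].

Let $(\pi_0,\ldots,\pi_n)\in S_m^{n+1}$ act by permuting the factors inside $P,\bar P^{(1)},\ldots,\bar P^{(n)}$, respectively. The group $G$ is generated by $S_n$ and the elements $(\pi,\pi,1,\ldots,1)$. Let $\mathrm{SDP}^G_n$ be the value for $\mathcal N=\mathcal M^{\otimes m}$ when $\rho$ is also required to be $G$-invariant.

**Proposition 2.2 (Value of the reduced hierarchy).** *For $n\ge2$, we have $\mathrm{SDP}^G_n=\mathrm{SDP}_n(\mathcal M^{\otimes m}\circ\mathcal T)$. In particular,*

$$
\lim_{n\to\infty}\mathrm{SDP}_n^G=F_m^{\rm inv}(\mathcal M,k).
$$

*Proof.* The Choi matrix of $\mathcal M^{\otimes m}\circ\mathcal T$ is the average of that of $\mathcal M^{\otimes m}$ over independent permutations of $P$ and $\bar P$.

The group $G$ contains both $(\pi,\pi,1,\ldots,1)$ and $(\pi,1,\pi,1,\ldots,1)$. If $\rho$ is $G$-invariant, its marginal $\rho_{LP\bar L\bar P}$ is thus invariant under $(\pi,\pi)$ and $(\pi,1)$, and hence under $S_m\times S_m$. So the two objective functions agree on $G$-invariant points.

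Conversely, average any feasible point over $S_m^{n+1}$. This preserves the four constraints and the objective value for $\mathcal M^{\otimes m}\circ\mathcal T$, and the result is $G$-invariant. ∎

### 2.3. Geometry of a single channel use

Put $N:=d-1$ and $D_m:=\binom{m+N}{N}$, so that $m^N/N!\le D_m\le(2m)^N$. Let $\tau(u,v):=\sqrt{1-|\langle u|v\rangle|^2}$ be the trace distance between pure inputs. We use the standard identities

$$
D_m\int|u^{\otimes m}\rangle\langle u^{\otimes m}|\,du=\mathbb 1_{\mathrm{Sym}^m(A)},\qquad \operatorname{vol}\{v:\tau(u,v)\le r\}=r^{2N}\quad(0\le r\le1), \tag{2.1}
$$

where $\operatorname{vol}$ is the uniform probability measure.

The environment defines a second distance,

$$
\Delta(u,v):=\min_{U}\|Wu-UWv\|,
$$

where $U$ ranges over the unitaries on $B$. This is a pseudometric. By Uhlmann's theorem it is the Bures distance between $\eta_u$ and $\eta_v$. Directly from the definition,

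$$
\|\mathcal M(|u\rangle\langle v|)\|_1=1-\tfrac12\Delta(u,v)^2,\qquad \tfrac12\|\eta_u-\eta_v\|_1\le\Delta(u,v)\le\sqrt2\,\tau(u,v). \tag{2.2}
$$

A linear map $\mathcal L$ *separates pure states* if it is injective on them. For measurements, this is pure-state informational completeness [20]. Thus $\mathcal M$ is regular exactly when $\mathcal M\oplus\mathcal M^c$ separates pure states.

Any difference of pure states can be written as

$$
|u\rangle\langle u|-|v\rangle\langle v|=\tau(u,v)\,\big(|a\rangle\langle a|-|b\rangle\langle b|\big) \tag{2.3}
$$

with $a,b$ orthonormal. Orthonormal pairs form a compact set. Therefore a map that separates pure states satisfies, for some $c>0$,

$$
\big\|\mathcal L(|u\rangle\langle u|-|v\rangle\langle v|)\big\|_1\ge c\,\tau(u,v)\quad\text{for all }u,v. \tag{2.4}
$$

Define

$$
V(\delta):=\sup_u\operatorname{vol}\{v:\Delta(u,v)\le\delta\},\qquad z(x):=x^NV(x^{-1/2}).
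$$

The number $z(m)$ measures how many input balls of radius $m^{-1/2}$ fit into a region that the environment can barely resolve from $m$ copies.

**Lemma 2.3 (Volume growth).** *Let $q=2\dim(B\otimes E)$. For every channel:*

(a) *$V(t\delta)\le(2t+1)^qV(\delta)$ for $t\ge1$ and $\delta>0$.*

(b) *$c\,z(m)\le Z_m\le C\,z(m)$.*

(c) *The limit $\kappa(\mathcal M):=\lim_m\log Z_m/\log m$ exists, and $Z_{m'}\le CZ_m$ whenever $m'\le m$.*

*Proof.* (a) In a $\Delta$-ball of radius $t\delta$ around $u$, take points $v_j$ at pairwise $\Delta$-distance more than $\delta$. Choose unitaries $U_j$ with $\|Wu-U_jWv_j\|\le t\delta$. The vectors $U_jWv_j$ are $\delta$-separated and lie in a Euclidean ball of radius $t\delta$ in $\mathbb R^q$. So there are at most $(2t+1)^q$ of them. For a maximal such family, the $\Delta$-balls of radius $\delta$ cover the original ball.

(b) Write $\Delta=\Delta(u,v)$. By (2.2), the integrand in (1.1) is at least $1/2$ when $\Delta\le m^{-1/2}$, and it is always at most $e^{-m\Delta^2/2}$. Splitting the integral into shells and using (a) gives

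$$
\tfrac12D_mV(m^{-1/2})\le Z_m\le D_mV(m^{-1/2})\sum_{j\ge0}(2j+3)^qe^{-j^2/2}.
$$

(c) We use two results from real geometry. The Lebesgue measure of the fibres of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameters and their logarithms [18]. Such functions are definable in the structure $\mathbb R_{\rm an,exp}$, which is o-minimal [19]. In particular, every definable function of one real variable is eventually monotone.

The condition $\Delta(u,v)\le\delta$ is semialgebraic by the Tarski–Seidenberg theorem. The volume of a $\Delta$-ball is the normalized Lebesgue measure of the cone over it inside the unit ball. Suprema preserve definability, so $z(x)$ and $\log z(x)/\log x$ are definable and eventually monotone.

By (2.1) and (2.2), $2^{-N}\le z(x)\le x^N$ for $x\ge1$. Hence $\log z(x)/\log x$ converges. Also, $z$ is either eventually nondecreasing or bounded between two positive constants. Both claims now follow from (b). ∎

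## 3. Outer and inner bounds

### 3.1. A single-letter outer bound

We expand a code in tensor power vectors. The coherence between two such vectors after the noise is determined by one channel use.

**Theorem 3.1 (Outer bound).** *For every channel $\mathcal M$ and all $m,k\ge1$,*

$$
\hat F_m(\mathcal M,k)\le\frac{Z_m(\mathcal M)}{k}.
$$

*Proof.* Fix a unit vector $\Psi\in R\otimes\mathrm{Sym}^m(A)$ and a decoder $\mathcal D$. Put $f(u):=(\mathbb 1\otimes\langle u^{\otimes m}|)\Psi\in R$. By (2.1),

$$
\Psi=D_m\int f(u)\otimes u^{\otimes m}\,du,\qquad D_m\int\|f(u)\|^2du=1. \tag{3.1}
$$

The fidelity therefore equals

$$
\frac{D_m^2}{k}\iint\operatorname{tr}\Big[\mathcal D^\dagger\big(|\bar f(u)\rangle\langle\bar f(v)|\big)\,\mathcal M(|v\rangle\langle u|)^{\otimes m}\Big]\,du\,dv ,
$$

where the bar denotes complex conjugation in the basis defining $\Phi$.

The map $\mathcal D^\dagger$ is unital and completely positive, so it contracts the operator norm. The absolute value of the integrand is thus at most

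$$
\|f(u)\|\,\|f(v)\|\,\|\mathcal M(|v\rangle\langle u|)\|_1^m\le\frac{\|f(u)\|^2+\|f(v)\|^2}{2}\,\|\mathcal M(|v\rangle\langle u|)\|_1^m .
$$

The last factor is symmetric in $u$ and $v$. Integrating and using (3.1) proves the claim. ∎

### 3.2. Inner bounds from repetition codes

A *repetition code* is a subspace $\mathrm{span}\{u_1^{\otimes m},\ldots,u_k^{\otimes m}\}$, where the $u_j$ need not be orthogonal. Inputs of this type were used in [7] to obtain lower bounds on coherent information. We decode them by Devetak's method of running a private classical code coherently [16].

**Lemma 3.2 (Repetition codes).** *Let $u_0,u_1,\ldots,u_k$ be unit vectors. Suppose that, for $1\le i\le k$,*

$$
m\,\Delta(u_0,u_i)^2\le\alpha,\qquad\sum_{1\le j\le k,\ j\ne i}\sqrt{\mathcal F}(\beta_{u_i},\beta_{u_j})^m\le\sigma<1 .
$$

*Then an isometric encoder onto $\mathrm{span}\{u_1^{\otimes m},\ldots,u_k^{\otimes m}\}$ achieves fidelity at least $1-\alpha-4\sqrt\sigma$.*

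*Proof.* Let $X=\sum_{j=1}^k|u_j^{\otimes m}\rangle\langle j|$. Monotonicity of the fidelity gives $|\langle u_i|u_j\rangle|\le\sqrt{\mathcal F}(\beta_{u_i},\beta_{u_j})$, so $\|X^\dagger X-\mathbb 1\|\le\sigma$. We encode with the isometry $X_0=X(X^\dagger X)^{-1/2}$. It satisfies $\|X-X_0\|\le\sigma$.

By the Barnum–Knill bound [17], $k$ equiprobable states $\rho_j$ can be discriminated with average error at most $k^{-1}\sum_{i\ne j}\sqrt{\mathcal F}(\rho_i,\rho_j)$. Hence some POVM $\{Q_j\}$ on $B^{\otimes m}$ identifies the states $\beta_{u_j}^{\otimes m}$ with average error at most $\sigma$. Put $w_j=(Wu_j)^{\otimes m}$. Since $(\mathbb 1-\sqrt{Q_j})^2\le\mathbb 1-Q_j$, we have

$$
\frac1k\sum_{j=1}^k\big\|(\mathbb 1-\sqrt{Q_j})w_j\big\|\le\sqrt\sigma .
$$

Choose unitaries $U_j$ on $B$ with $\langle Wu_0|U_jWu_j\rangle=1-\Delta(u_0,u_j)^2/2$. Then $\langle w_0|U_j^{\otimes m}w_j\rangle\ge1-\alpha/2$.

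The decoder applies the isometry $\sum_j|j\rangle_L\otimes U_j^{\otimes m}\sqrt{Q_j}$ and discards $B^{\otimes m}$. With $X$ in place of $X_0$, the overlap of the final vector with $\Phi\otimes w_0$ has real part

$$
\frac1k\sum_{j=1}^k\operatorname{Re}\,\langle w_0|U_j^{\otimes m}\sqrt{Q_j}\,|w_j\rangle\ge1-\frac\alpha2-\sqrt\sigma .
$$

Replacing $X$ by $X_0$ changes the overlap by at most $\sigma\le\sqrt\sigma$. The fidelity $F$ thus satisfies $\sqrt F\ge1-\alpha/2-2\sqrt\sigma$. The claim follows from $F\ge2\sqrt F-1$. ∎

**Theorem 3.3 (Optimal logical dimension).** *Let $\mathcal M$ be regular and $\varepsilon\in(0,1)$. There is $c_\varepsilon>0$ such that, for all $m\ge1$,*

$$
c_\varepsilon\,Z_m(\mathcal M)\le k_m^{\rm sym}(\varepsilon)\le\frac{Z_m(\mathcal M)}{1-\varepsilon}.
$$

*The lower bound is achieved by repetition codes.*

*Proof.* The upper bound follows from Lemma 2.1 and Theorem 3.1.

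For the lower bound, regularity and (2.4) give $\gamma>0$ such that

$$
\|\beta_u-\beta_v\|_1+\|\eta_u-\eta_v\|_1\ge4\gamma\,\tau(u,v). \tag{3.2}
$$

Let $a=\sqrt{\varepsilon/2}$, and let $b\ge2/\gamma$ be a constant to be fixed. Choose a $\Delta$-ball of radius $a/\sqrt m$, with centre $u_0$, whose volume is at least $\frac12V(a/\sqrt m)$. Inside it, take a maximal family $u_1,\ldots,u_k$ with pairwise $\tau$-distance more than $r:=b/\sqrt m$.

The $\tau$-balls of radius $r$ around these points cover the $\Delta$-ball. By (2.1) and Lemma 2.3(a),

$$
k\ge\frac{V(a/\sqrt m)}{2r^{2N}}\ge\frac{z(m)}{2b^{2N}(2/a+1)^q}. \tag{3.3}
$$

It remains to check that the receiver distinguishes the codewords. For $i\ne j$, (2.2) gives

$$
\|\eta_{u_i}-\eta_{u_j}\|_1\le4/\sqrt m\le2\gamma\,\tau(u_i,u_j).
$$

Hence $\frac12\|\beta_{u_i}-\beta_{u_j}\|_1\ge\gamma\,\tau(u_i,u_j)$ by (3.2). The Fuchs–van de Graaf inequality then yields

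$$
\sqrt{\mathcal F}(\beta_{u_i},\beta_{u_j})^m\le e^{-m\gamma^2\tau(u_i,u_j)^2/2}.
$$

The $\tau$-balls of radius $r/2$ around the codewords are disjoint. By (2.1), at most $(2\ell+3)^{2N}$ codewords therefore lie within distance $(\ell+1)r$ of a given one. Lemma 3.2 applies with $\alpha=\varepsilon/2$ and

$$
\sigma=\sum_{\ell\ge1}(2\ell+3)^{2N}e^{-\gamma^2b^2\ell^2/2}.
$$

Choose $b$, independently of $m$, so large that $4\sqrt\sigma\le\varepsilon/2$. The fidelity is then at least $1-\varepsilon$. By (3.3) and Lemma 2.3(b), $k\ge c_\varepsilon Z_m$. ∎

Thus arbitrary code states in the symmetric subspace improve on repetition codes by at most a constant factor in dimension. Some assumption on the channel is needed. The completely dephasing qubit channel is not regular, and it has $Z_m\ge c\sqrt m$ by Proposition 5.1 below. It is entanglement breaking, so its fidelity is at most $1/k$.

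## 4. Error floors

If $Z_m$ is bounded, Theorem 3.1 excludes large codes. It does not exclude protecting one qubit with vanishing error. We now rule this out by showing that the environment can imitate a measurement that no symmetric code survives.

### 4.1. Observables accessible to the environment

For a bounded measurable function $\varphi$ on pure states, define

$$
T_\varphi:=D_m\int\varphi(w)\,|w^{\otimes m}\rangle\langle w^{\otimes m}|\,dw,\qquad(\mathcal B_m\varphi)(u):=\langle u^{\otimes m}|T_\varphi|u^{\otimes m}\rangle .
$$

Thus $\mathcal B_m\varphi(u)$ is the mean of $\varphi$ under the probability measure $D_m|\langle u|w\rangle|^{2m}dw$. We need three properties.

- If $|\varphi|\le1$, then $\mathcal B_m\varphi$ is $2\sqrt m$-Lipschitz for $\tau$. Indeed, $\|T_\varphi\|\le1$, and the trace distance between $u^{\otimes m}$ and $v^{\otimes m}$ is at most $\sqrt m\,\tau(u,v)$.
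- Under the above measure, $\tau(u,w)^2$ has mean $1-D_m/D_{m+1}\le N/m$.
- The operators $\mathcal B_m$ and $\mathcal B_{m'}$ commute. The kernel of their product is unitarily invariant, and it is symmetric because any two pure states are exchanged by some unitary.

Call an operator $O$ on $\mathrm{Sym}^m(A)$ *$\Lambda$-localized* if

$$
|\langle u^{\otimes m}|O|v^{\otimes m}\rangle|\le\Lambda\,e^{-m\tau(u,v)^2/8}\quad\text{for all }u,v .
$$

Lemma A.1 shows that $T_\varphi$ is $C_0\|\varphi\|_\infty$-localized, with $C_0$ depending only on $d$. It also shows that a localized operator is small in norm once all its diagonal values $\langle u^{\otimes m}|O|u^{\otimes m}\rangle$ are small.

Suppose that the environment has a finite POVM $\{E_y\}$ whose outcomes carry vectors $\xi_y\in\mathbb R^s$. Put $M_y=W^\dagger(\mathbb 1\otimes E_y)W$ and $\theta(u)=\sum_y\langle u|M_y|u\rangle\,\xi_y$. Assume that, for all $u,v$,

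$$
|\theta(u)-\theta(v)|\ge\tau(u,v),\qquad\sum_y\langle u|M_y|u\rangle\,|\xi_y|^2\le\nu . \tag{4.1}
$$

Such data exist whenever $\mathcal M^c$ separates pure states. Take an informationally complete POVM on $E$, let $\xi_y$ be a large multiple of the $y$-th coordinate vector, and apply (2.4).

The next proof compares two Gaussian limits, in the spirit of local asymptotic normality [21].

**Proposition 4.1 (Simulation by the environment).** *Assume (4.1). There are $m_0$ and $\Lambda\le e^{C(1+\nu)}$, with $C$ depending only on $d$ and $s$, such that the following holds. For every $m\ge m_0$ and every real $\varphi$ with $|\varphi|\le1$, there is a Hermitian operator $Y$ on $E^{\otimes m}$ with $\|Y\|\le\Lambda$ and*

$$
\|O_Y-T_\varphi\|\le\tfrac16 .
$$

*Here $O_Y$ is the compression of $(W^\dagger)^{\otimes m}(\mathbb 1\otimes Y)W^{\otimes m}$ to $\mathrm{Sym}^m(A)$.*

*Proof.* Halve every $E_y$, double every $\xi_y$, and add an outcome with $E_0=\mathbb 1/2$ and $\xi_0=0$. This preserves $\theta$ and replaces $\nu$ by $2\nu$. So we may assume $M_0=\mathbb 1/2$.

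*Step 1: smoothing $\varphi$.* Let $K$ be a large integer and put $\varphi_1=\mathcal B_{Km}\varphi$. Then $|\varphi_1|\le1$, and $\varphi_1$ is $2\sqrt{Km}$-Lipschitz. The three properties above give

$$
\|\mathcal B_m(\varphi_1-\varphi)\|_\infty=\|(\mathcal B_{Km}-1)\mathcal B_m\varphi\|_\infty\le2\sqrt{N/K}.
$$

By (4.1) and McShane's extension theorem, there is a $2\sqrt K$-Lipschitz function $\psi:\mathbb R^s\to[-1,1]$ with $\psi(\sqrt m\,\theta(w))=\varphi_1(w)$.

Fix an even Schwartz probability density $\chi$ on $\mathbb R^s$ whose Fourier transform $\hat\chi(t)=\int e^{it\cdot x}\chi(x)dx$ has compact support. Scale it so that $\int|x|\chi(x)dx\le1/K$. Put

$$
\varphi_2(w):=(\psi*\chi)(\sqrt m\,\theta(w)).
$$

Then $|\varphi_2|\le1$ and $|\varphi_2-\varphi_1|\le2/\sqrt K$. So $T_{\varphi_2}-T_\varphi$ is $2C_0$-localized, and its diagonal values are at most $2(\sqrt N+1)/\sqrt K$ in absolute value. By Lemma A.1, we can fix $K$, depending only on $d$, such that for all large $m$,

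$$
\|T_{\varphi_2}-T_\varphi\|\le\tfrac1{12}. \tag{4.2}
$$

*Step 2: two Gaussian limits.* Let $u_m\to u$. On input $u_m^{\otimes m}$, measure every copy of $E$, and let $\bar\xi$ be the average of the resulting vectors. The central limit theorem for bounded triangular arrays shows that $\sqrt m(\bar\xi-\theta(u_m))$ converges in law to a centred Gaussian. Its covariance $\Sigma_u$ is that of one outcome vector on input $u$.

Next, draw $w$ from $D_m|\langle u_m|w\rangle|^{2m}dw$. Up to a phase,

$$
w=\sqrt{1-\|x\|^2/m}\;u_m+x/\sqrt m,\qquad x\perp u_m .
$$

By (2.1), $x$ has density proportional to $(1-\|x\|^2/m)_+^m$. It therefore converges in law to a standard complex Gaussian on $u^\perp$.

For $t\in\mathbb R^s$, put $H_t=\sum_y(t\cdot\xi_y)M_y$. Then

$$
\sqrt m\;t\cdot(\theta(w)-\theta(u_m))=2\operatorname{Re}\langle u_m|H_t|x\rangle+O(\|x\|^2/\sqrt m).
$$

Thus $\sqrt m(\theta(w)-\theta(u_m))$ also has a centred Gaussian limit. Its covariance $\Sigma'_u$ is given by

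$$
t^T\Sigma_u't=2\big(\langle u|H_t^2|u\rangle-\langle u|H_t|u\rangle^2\big).
$$

Both covariances are continuous in $u$. Kadison's inequality $H_t^2\le\sum_y(t\cdot\xi_y)^2M_y$ gives $0\le\Sigma'_u\le2\Sigma_u$. Hence $\|\Sigma_u-\Sigma_u'\|\le\nu$.

*Step 3: deconvolution.* Define real Schwartz functions $\chi_u$ by

$$
\hat\chi_u(t)=\hat\chi(t)\exp\!\big(\tfrac12t^T(\Sigma_u-\Sigma'_u)t\big).
$$

If $\mathsf g_\Sigma$ denotes the centred Gaussian measure with covariance $\Sigma$, then

$$
\chi_u*\mathsf g_{\Sigma_u}=\chi*\mathsf g_{\Sigma'_u}. \tag{4.3}
$$

The $L^1$ norm of a Schwartz function on $\mathbb R^s$ is controlled by the $L^1$ norms of the derivatives of its Fourier transform up to order $s+1$. The function $\hat\chi$ has compact support and depends only on $d$ and $s$. It follows that $u\mapsto\chi_u$ is continuous into $L^1$, and that

$$
\Lambda:=\max_u\|\chi_u\|_{L^1}\le e^{C(1+\nu)}.
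$$

Given the outcomes $y_1,\ldots,y_m$, let $\hat u$ minimize $|\theta(\hat u)-\bar\xi|$. Define

$$
g(y_1,\ldots,y_m):=(\psi*\chi_{\hat u})(\sqrt m\,\bar\xi),\qquad Y:=\sum_{y_1,\ldots,y_m}g(y_1,\ldots,y_m)\,E_{y_1}\otimes\cdots\otimes E_{y_m}.
$$

Then $|g|\le\Lambda$, and so $\|Y\|\le\Lambda$.

*Step 4: diagonal values.* We claim that the diagonal values of $O_Y-T_{\varphi_2}$ tend to zero as $m\to\infty$, uniformly in the input vector and in $\varphi$.

Suppose not. Then there are a sequence $m\to\infty$, functions $\varphi$ and vectors $u_m\to u$ along which these values stay away from zero. The translates $\psi(\sqrt m\,\theta(u_m)+\cdot\,)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge locally uniformly to a function $\psi_*$.

By (4.1), $\tau(\hat u,u_m)\le2|\bar\xi-\theta(u_m)|$, which tends to zero in probability. Hence $\|\chi_{\hat u}-\chi_u\|_{L^1}\to0$ in probability. This quantity is bounded, so it also tends to zero in mean. Step 2 now gives

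$$
\langle u_m^{\otimes m}|O_Y|u_m^{\otimes m}\rangle\to(\psi_**\chi_u*\mathsf g_{\Sigma_u})(0),\qquad\mathcal B_m\varphi_2(u_m)\to(\psi_**\chi*\mathsf g_{\Sigma'_u})(0).
$$

The two limits agree by (4.3), which is a contradiction.

*Step 5: operator norm.* Since $M_0=\mathbb 1/2$, the Cauchy–Schwarz inequality gives

$$
\sum_y|\langle u|M_y|v\rangle|\le\tfrac12|\langle u|v\rangle|+\tfrac12\le1-\tfrac14\tau(u,v)^2 .
$$

Hence $O_Y$ is $\Lambda$-localized, and $O_Y-T_{\varphi_2}$ is $(\Lambda+C_0)$-localized. By Step 4 and Lemma A.1, its norm is at most $1/12$ for all large $m$, uniformly in $\varphi$. Together with (4.2), this proves the proposition. ∎

### 4.2. The dichotomy

A rank-one measurement of the physical systems leaves the reference in a pure state, so it must reveal logical information. This observation also underlies the length bound for exact codes in [11]. Proposition 4.1 transfers a fixed part of that information to the environment.

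**Theorem 4.2 (Error floor).** *Assume (4.1). Then, with $C$ depending only on $d$ and $s$,*

$$
\limsup_{m\to\infty}\hat F_m(\mathcal M,2)\le1-e^{-C(1+\nu)} .
$$

*Proof.* Let $m\ge m_0$, let $\Psi\in\mathbb C^2\otimes\mathrm{Sym}^m(A)$ be a unit vector, and define $f$ as in (3.1). For the three Pauli matrices $\sigma_j$, we have

$$
\sum_{j=1}^3|\langle f(w)|\sigma_j|f(w)\rangle|\ge\|f(w)\|^2 .
$$

Integrate over $w$. For some $j$, the function $\varphi(w)=\operatorname{sign}\langle f(w)|\sigma_j|f(w)\rangle$ then satisfies $\langle\Psi|\sigma_j\otimes T_\varphi|\Psi\rangle\ge1/3$. With $Y$ from Proposition 4.1, the observable $\sigma_j\otimes Y$ on $RE^{\otimes m}$ has expectation at least $1/6$. Decoding does not change this expectation.

Suppose that a decoder achieves fidelity $F$, and dilate it to an isometry. The final pure state has overlap $\sqrt F$ with some unit vector $\Phi_{RL}\otimes\omega$. The two states therefore differ by $2\sqrt{1-F}$ in trace norm. In $\Phi\otimes\omega$, the observable $\sigma_j\otimes Y$ has expectation zero. Hence $1/6\le2\Lambda\sqrt{1-F}$, that is, $1-F\ge(12\Lambda)^{-2}$. ∎

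**Theorem 4.3 (Error floor or polynomial growth).** *Let $\mathcal M$ be regular.*

(a) *Suppose that $\mathcal M^c$ separates pure states. Then $k_m^{\rm inv}(\varepsilon)$ is bounded in $m$ for every $\varepsilon\in(0,1)$. Moreover, there are $\varepsilon_0>0$ and $m_0$ such that*

$$
F_m^{\rm inv}(\mathcal M,k)\le1-\varepsilon_0\quad\text{for all }m\ge m_0\text{ and }k\ge2 .
$$

*If $\mathcal M^c$ is injective as a linear map, one may take $m_0=1$.*

(b) *Otherwise, $F_m^{\rm sym}(\mathcal M,2)\ge1-4e^{-cm}$, and $k_m^{\rm sym}(\varepsilon)\ge c_\varepsilon m^{1/4}$ for every $\varepsilon\in(0,1)$.*

*Proof.* (a) We first show that $\mathcal M^c\otimes\mathrm{id}_{A'}$ also separates pure states. Suppose that $u,v\in A\otimes A'$ have the same image. For $x\in A'$, put $u_x=(\mathbb 1\otimes\langle x|)u$ and $v_x=(\mathbb 1\otimes\langle x|)v$. Then

$$
\mathcal M^c(|u_x\rangle\langle u_x|)=\mathcal M^c(|v_x\rangle\langle v_x|).
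$$

Taking traces gives $\|u_x\|=\|v_x\|$, so the hypothesis yields $|u_x\rangle\langle u_x|=|v_x\rangle\langle v_x|$. Polarization in $x$ gives $|u\rangle\langle u|=|v\rangle\langle v|$.

By (2.2) and (2.4), the distances associated with $\widetilde{\mathcal M}$ therefore satisfy $\Delta\ge c\tau$. By (2.1) and Lemma 2.3(b), $Z_m(\widetilde{\mathcal M})$ is bounded. The first two claims now follow from Lemma 2.1, together with Theorems 3.1 and 4.2 applied to $\widetilde{\mathcal M}$.

If $\mathcal M^c$ is injective, then so is $\mathrm{id}_R\otimes(\mathcal M^c\otimes\mathrm{id}_{A'})^{\otimes m}$. Fidelity one would make $R$ maximally mixed and independent of the environment. By injectivity, this would force $|\Psi\rangle\langle\Psi|=\frac12\mathbb 1\otimes\operatorname{tr}_R|\Psi\rangle\langle\Psi|$, which is impossible for a pure state. By compactness, $\hat F_m(\widetilde{\mathcal M},2)<1$ for every $m$. Decreasing $\varepsilon_0$ then covers the finitely many $m<m_0$.

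(b) By (2.3), there are orthonormal vectors $a,b$ with $\eta_a=\eta_b$. Regularity gives $\beta_a\ne\beta_b$. Lemma 3.2, with $u_0=u_1=a$, $u_2=b$ and $\alpha=0$, proves the first claim.

For the second, write $Wb=UWa$ with $U$ unitary on $B$. Multiplying $b$ by a phase, we may assume that $-1$ is not an eigenvalue of $U$. Consider

$$
v_t=\frac{e^{-t}a+e^tb}{\sqrt{2\cosh2t}},\qquad Wv_t=X_tWa,\qquad X_t=\frac{e^{-t}\mathbb 1+e^tU}{\sqrt{2\cosh2t}} .
$$

Then

$$
X_t^\dagger X_t=\mathbb 1+\frac{U+U^\dagger}{2\cosh2t}.
$$

This operator is even in $t$ and positive definite at $t=0$. Its square root $|X_t|$ is therefore smooth and even near zero. By the polar decomposition,

$$
\Delta(v_t,v_0)\le\big\||X_t|-|X_0|\big\|\le Ct^2 .
$$

On the other hand, $\tau(v_t,v_{t'})\ge c|t-t'|$ for $t,t'$ near zero.

For small $\delta$, the curve thus contains at least $c\delta^{-1/2}$ points that have pairwise $\tau$-distance more than $\delta$ and $\Delta$-distance at most $\delta/2$ from $v_0$. The $\tau$-balls of radius $\delta/4$ around them are disjoint. By (2.2), they lie in the $\Delta$-ball of radius $\delta$ around $v_0$. Hence $V(\delta)\ge c\delta^{2N-1/2}$, and so $Z_m\ge cm^{1/4}$. Theorem 3.3 completes the proof. ∎

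For regular noise, invariant encoders can therefore protect a qubit with vanishing error if and only if some code $\mathrm{span}\{a^{\otimes m},b^{\otimes m}\}$ can.

## 5. Small-scale examples

### 5.1. Environments of low rank

**Proposition 5.1 (Rank bound).** *If the linear map $\mathcal M^c$ has rank $r$, then $Z_m\ge c\,m^{d-(r+1)/2}$.*

*Proof.* The smooth map $u\mapsto\eta_u$ takes projective space into a real affine space of dimension $r-1$. Near a point where its differential has maximal rank, its fibres are submanifolds of codimension at most $r-1$. The distance $\Delta$ vanishes on each fibre. By (2.2), the $\tau$-neighbourhood of radius $\delta/\sqrt2$ of a fibre lies in a $\Delta$-ball of radius $\delta$. Hence $V(\delta)\ge c\delta^{r-1}$ for $\delta\le1$, and Lemma 2.3(b) applies. ∎

### 5.2. Qubit channels

Call a qubit channel *dephasing* if, up to unitaries at the input and output, it has a dilation $W|j\rangle=|j\rangle|e_j\rangle$ for $j=0,1$. It is unitary if $|\langle e_0|e_1\rangle|=1$, completely dephasing if $\langle e_0|e_1\rangle=0$, and partially dephasing otherwise.

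**Corollary 5.2 (All qubit channels).** *Let $A=B=\mathbb C^2$ and $\varepsilon\in(0,1)$.*

(a) *If $\mathcal M$ is unitary, then $k_m^{\rm sym}(\varepsilon)=\Theta(m)$.*

(b) *If $\mathcal M$ is partially dephasing, then $k_m^{\rm sym}(\varepsilon)=\Theta(\sqrt m)$.*

(c) *For every other channel, $\sup_mF_m^{\rm inv}(\mathcal M,2)<1$.*

*Proof.* The channels in (a) and (b) are invertible, so Theorem 3.3 applies. In (a), $Z_m=m+1$.

In (b), Proposition 5.1 with $r=2$ gives $Z_m\ge c\sqrt m$. By (2.2), a $\Delta$-ball of radius $\delta$ confines $|\langle0|v\rangle|^2$ to an interval of length $O(\delta)$. This variable is uniform on $[0,1]$, so $V(\delta)=O(\delta)$ and $Z_m=O(\sqrt m)$.

For (c), note that every traceless Hermitian $2\times2$ matrix is a multiple of a difference of pure states. So if $\mathcal M^c$ separates pure states, it is injective, and Theorem 4.3(a) applies.

Otherwise, $Wb=UWa$ for an orthonormal basis $a,b$ and a unitary $U$ on $B$. Since $Wa\perp Wb$, this unitary is not scalar. Thus $\mathbb 1$ and $U$ have the same span as the two eigenprojections of $U$. In the eigenbasis of $U$, the range of $W$ is then spanned by vectors $|0\rangle|e_0\rangle$ and $|1\rangle|e_1\rangle$, so $\mathcal M$ is dephasing. The only remaining case is complete dephasing, whose fidelity is at most $1/2$. ∎

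Case (c) includes depolarizing and amplitude damping noise of any positive strength, which are the benchmarks in both [1] and [6]. For weak noise of either type, the true channel fidelity of one logical qubit tends to one as $m\to\infty$. The limit of the $G$-invariant hierarchy stays bounded away from one, as does every value that the symmetric see-saw method can return. In particular, reduction by $G$ does not preserve the outer bound property.

**Example 5.3 (Depolarizing noise).** Let $\mathcal M(\rho)=(1-p)\rho+p\,\mathbb 1/2$ with $0<p\le1$. There is a dilation in which, with probability $p$, the environment receives the input qubit together with a flag. For $\widetilde{\mathcal M}$, it then holds the whole input on $AA'$.

When the flag is raised, use a fixed informationally complete measurement and output $1/p$ times an unbiased estimator of $|u\rangle\langle u|$. Otherwise output zero. Identifying Hermitian $4\times4$ matrices with $\mathbb R^{16}$, this gives (4.1) with $s=16$ and $\nu=O(1/p)$. By Lemma 2.1 and Theorem 4.2,

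$$
\liminf_{m\to\infty}\big(1-F_m^{\rm inv}(\mathcal M,2)\big)\ge e^{-C/p}
$$

for an absolute constant $C$.

### 5.3. A channel with exponent one quarter

**Example 5.4 (A monitored qubit).** Let $\phi_0,\phi_1,\phi_2$ be equally spaced states on the equator of the Bloch sphere. With probability $p\in(0,1)$, the qubit is measured and replaced by the outcome:

$$
\mathcal M(\rho)=(1-p)\rho\ \oplus\ \frac{2p}{3}\sum_{j=0}^2\langle\phi_j|\rho|\phi_j\rangle\,|j\rangle\langle j| .
$$

This channel is injective. Its environment state is diagonal, with entries $1-p$ and $\frac{2p}3\langle\phi_j|\rho|\phi_j\rangle$. These entries determine the two equatorial Bloch coordinates, and they agree at the two poles. Hence Theorem 4.3(b) applies.

For the upper bound, (2.2) shows that a $\Delta$-ball of radius $\delta$ projects into a disc of radius $O(\delta)$ in the equatorial plane. If the centre of this disc has norm at most $1/2$, the ball has volume $O(\delta^2)$. Otherwise, the azimuth and the squared height each lie in an interval of length $O(\delta)$. The height then lies in a set of measure $O(\sqrt\delta)$. Height and azimuth are independent and uniform, so $V(\delta)=O(\delta^{3/2})$. We conclude that

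$$
k_m^{\rm sym}(\varepsilon)=\Theta(m^{1/4}).
$$

The exponent in Theorem 4.3(b) is therefore optimal. In contrast to the classical formula of [15], it is not a half-integer.

## 6. General permutation-invariant encoders

Invariant encoders may use every irreducible representation in the Schur–Weyl decomposition of $A^{\otimes m}$. We show that, for two large classes of channels, this freedom is worth at most a constant factor. The second class contains all channels whose outputs have full rank, which is the analogue of the strict positivity assumed in [15].

**Theorem 6.1 (Capacity of the noisy permutation channel).** *Let $\mathcal M$ be regular. Suppose that $d=2$, or that no two output states of $\mathcal M$ have orthogonal supports. Then, for all $m\ge1$ and $\varepsilon\in(0,1)$,*

$$
c_\varepsilon\,Z_m(\mathcal M)\le k_m^{\rm inv}(\varepsilon)\le\frac{C\,Z_m(\mathcal M)}{1-\varepsilon}.
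$$

*In particular, for every $\varepsilon\in(0,1)$,*

$$
\lim_{m\to\infty}\frac{\log k_m^{\rm inv}(\varepsilon)}{\log m}=\kappa(\mathcal M)=d-1-\frac12\lim_{\delta\to0}\frac{\log V(\delta)}{\log\delta}.
$$

*Proof.* By Theorem 3.3 and Lemma 2.3, it suffices to prove $F_m^{\rm inv}(\mathcal M,k)\le CZ_m(\mathcal M)/k$.

*Qubit inputs.* By Schur–Weyl duality, an invariant encoded state is a mixture of states of the following form. Take a state on $R\otimes\mathrm{Sym}^{m'}(A)$ with $m'\le m$, append $(m-m')/2$ singlets, and apply $\mathcal T$.

The noise commutes with permutations. So the decoder can itself append the noisy singlets and apply the random permutation. By Theorem 3.1, each component has fidelity at most $Z_{m'}/k$. For $m'=0$, the state is a product state and the bound is $1/k$. Lemma 2.3(c) and the bound $Z_m\ge c$ now give the claim.

*Overlapping outputs.* By Uhlmann's theorem and compactness, there is $\mu>0$ such that, for all unit vectors $a,x$,

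$$
\|\mathcal M^c(|a\rangle\langle x|)\|_1=\sqrt{\mathcal F}(\beta_a,\beta_x)\ge\mu . \tag{6.1}
$$

Let $\widetilde\Delta$ and $\widetilde V$ be the distance and volume function of $\widetilde{\mathcal M}$. Fix a unit vector $u=\sum_{i=1}^du_i\otimes|i\rangle$, labelled so that $\|u_1\|\ge d^{-1/2}$.

Let $v=\sum_iv_i\otimes|i\rangle$ be uniformly random. Then $x=v_1/\|v_1\|$ is uniform on the sphere of $A$ and independent of $(v_2,\ldots,v_d)$. The latter vector has bounded density on $\mathbb C^{d(d-1)}$, proportional to $(1-\sum_{i\ge2}\|v_i\|^2)_+^{d-1}$.

Suppose that $\widetilde\Delta(u,v)\le\delta$. Then a single unitary $U$ on $B$ satisfies $\|Wu_i-UWv_i\|\le\delta$ for all $i$. The case $i=1$ gives

$$
\big|\|v_1\|-\|u_1\|\big|\le\delta,\qquad\Delta\big(u_1/\|u_1\|,\,x\big)\le2\sqrt d\,\delta .
$$

Tracing out $B$ gives $\|\mathcal M^c(|v_i\rangle\langle v_1|)-\mathcal M^c(|u_i\rangle\langle u_1|)\|_1\le2\delta$, and therefore

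$$
\big\|\,\|u_1\|\,\mathcal M^c(|v_i\rangle\langle x|)-\mathcal M^c(|u_i\rangle\langle u_1|)\big\|_1\le3\delta .
$$

For fixed $x$, (6.1) shows that any two solutions $v_i$ of this inequality differ by at most $6\sqrt d\,\delta/\mu$. Integrate first over $v_2,\ldots,v_d$ and then over $x$. With Lemma 2.3(a), this gives

$$
\widetilde V(\delta)\le C\delta^{2d(d-1)}V(2\sqrt d\,\delta)\le C'\delta^{2d(d-1)}V(\delta).
$$

Since $(d^2-1)-d(d-1)=d-1$, Lemma 2.3(b) yields $Z_m(\widetilde{\mathcal M})\le CZ_m(\mathcal M)$. Lemma 2.1 and Theorem 3.1 finish the proof. ∎

The orders of growth in Corollary 5.2 and Example 5.4 thus hold for all invariant encoders.

Two cases remain open. For channels that are not regular, Theorem 3.1 holds but need not be tight. For regular channels with $d\ge3$ and a pair of orthogonal outputs, Theorems 3.3 and 4.3 hold, but for general invariant encoders we only know

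$$
c_\varepsilon Z_m(\mathcal M)\le k_m^{\rm inv}(\varepsilon)\le\frac{Z_m(\widetilde{\mathcal M})}{1-\varepsilon}.
$$

The additional hypothesis in Theorem 6.1 cannot simply be dropped. For the noiseless channel, $Z_m$ has order $m^{d-1}$. An invariant encoder can instead use an irreducible representation of $U(d)$ whose dimension has order $m^{d(d-1)/2}$.

## Appendix A. Localized operators on the symmetric subspace

Part (b) of the following lemma adapts the argument by which the Berezin transform detects compactness on Bergman and Fock spaces [22, 23].

**Lemma A.1.** *Fix the input dimension $d$.*

(a) *There is $C_0$ such that $T_\varphi$ is $C_0\|\varphi\|_\infty$-localized for all $m$ and $\varphi$.*

(b) *For all $\Lambda,\varepsilon>0$, there are $\delta>0$ and $m_0$ with the following property. If $m\ge m_0$, the operator $O$ is $\Lambda$-localized, and $|\langle u^{\otimes m}|O|u^{\otimes m}\rangle|\le\delta$ for all $u$, then $\|O\|\le\varepsilon$.*

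*Proof.* By (2.1) and $D_m\le(2m)^N$, for every $t\ge0$,

$$
D_m\int_{\tau(u,v)\ge t/\sqrt m}e^{-m\tau(u,v)^2/8}\,dv\le2^N\int_{t^2}^\infty Nx^{N-1}e^{-x/8}\,dx . \tag{A.1}
$$

(a) We have $|\langle u|w\rangle|^m\le e^{-m\tau(u,w)^2/2}$. The triangle inequality gives

$$
\tfrac12\big(\tau(u,w)^2+\tau(w,v)^2\big)\ge\tfrac18\tau(u,v)^2+\tfrac14\tau(u,w)^2 .
$$

Insert these bounds into the integral for $\langle u^{\otimes m}|T_\varphi|v^{\otimes m}\rangle$, and apply (A.1) with $t=0$.

(b) Suppose that the claim fails. Then there is a sequence of $\Lambda$-localized operators $O_m$, with $m\to\infty$, whose diagonal values tend to zero uniformly while $\|O_m\|>\varepsilon$.

Write $O_m(u,v)=\langle u^{\otimes m}|O_m|v^{\otimes m}\rangle$. By (2.1) and the Schur test,

$$
\|O_m\|\le\max\Big\{\sup_uD_m\!\int|O_m(u,v)|\,dv,\ \sup_vD_m\!\int|O_m(u,v)|\,du\Big\}.
$$

By (A.1), we can choose $t$ so that the region $\tau\ge t/\sqrt m$ contributes at most $\varepsilon/2$ to either expression. The remaining region has volume at most $(2t^2)^N/D_m$. Hence there are vectors $u_m,v_m$ with

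$$
\tau(u_m,v_m)\le t/\sqrt m,\qquad|O_m(u_m,v_m)|\ge\varepsilon':=\frac{\varepsilon}{2(2t^2)^N}.
$$

For large $m$, the vector $v_m$ is proportional to $u_m+x_me_m/\sqrt m$, where $e_m\perp u_m$ is a unit vector and the numbers $x_m$ are bounded. Define entire functions on $\mathbb C^2$ by

$$
h_m(\zeta,\omega)=\Big\langle\big(u_m+\bar\zeta e_m/\sqrt m\big)^{\otimes m}\Big|\,O_m\,\Big|\big(u_m+\omega e_m/\sqrt m\big)^{\otimes m}\Big\rangle .
$$

They satisfy $|h_m(\zeta,\omega)|\le\Lambda e^{(|\zeta|^2+|\omega|^2)/2}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $h$.

The diagonal values tend to zero, so $h(\bar\omega,\omega)=0$ for every $\omega$. All Taylor coefficients of $h$ therefore vanish. This contradicts $|h_m(0,x_m)|\ge\varepsilon'$. ∎
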